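# A Short Proof of the Random Matrix Equivalent for Kernel Spectral Clustering of Gaussian Mixtures, with a Corrected Coefficient

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives a short, elementary proof of the theorem of Couillet and Benaych-Georges that approximates the normalized Laplacian of a kernel matrix by a spiked random matrix, almost surely and in operator norm. The assumptions are theirs: a Gaussian mixture in the critical growth regime, a dimension proportional to the sample size, and a kernel function that is $C^3$ and positive near the typical squared distance. One constant of the published statement has to be corrected, from $5/8$ to $1/2$. We show that the printed version fails unless the kernel function has zero derivative at that distance. The proof combines a scalar concentration bound, a leave-two-out estimate for Gram matrices, and an exact identity that makes it unnecessary to expand the degree normalization.**

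## I. Introduction

Given data $x_1,\ldots,x_n\in\mathbb R^p$, form the kernel matrix $K=\{f(\|x_i-x_j\|^2/p)\}_{i,j=1}^n$ and the diagonal matrix $D$ of its row sums. The Ng–Jordan–Weiss method [1] groups the data according to the dominant eigenvectors of $L=nD^{-\frac12}KD^{-\frac12}$. For Gaussian mixtures with $p$ proportional to $n$, Couillet and Benaych-Georges [2, Theorem 1] approximate $L$, once its trivial eigenvalue is removed, by an explicit spiked model. Their analysis of eigenvalues and eigenvectors rests on this theorem, whose proof appears in the long version [3].

The proof starts from El Karoui's entrywise Taylor expansion of $K$ [4], and so does ours. Two difficulties then arise. The first is the matrix of squared inner products, whose fluctuations vanish in operator norm but not in Frobenius norm. In [4], it is treated by a case-by-case computation of a fourth trace moment. Kaushik, Romberg and Muthukumar [5] replace such computations, for i.i.d. data and in expectation, by decoupling and the non-commutative Khintchine inequality. In work on ellipsoid fitting, Tulsiani and Wu [6] view this matrix as a Gram matrix of tensors and apply a theorem on empirical covariances of sub-exponential vectors. We borrow the tensor viewpoint but need none of these tools.

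The second difficulty is the normalization. Since $\|K\|$ is of order $n$, the route of [3], which expands $K$ and the powers of $D$ and multiplies the results, must follow terms of orders $n$, $\sqrt n$ and $1$ through their cancellations. We cancel the large terms exactly, by passing through the modularity matrix of network analysis [7], [8].

Under the assumptions of [2], recalled below, the contributions are as follows:

- the first difficulty is settled in a few lines, by applying a scalar bound twice to each entry of the square of a Gram matrix (Lemma 2);
- the second disappears, since the factors $D^{-\frac12}$ are needed only to leading order;
- the shorter computation reveals that the coefficient $\frac{5f'(\tau)}{8f(\tau)}$ in [2], [3] must read $\frac{f'(\tau)}{2f(\tau)}$. We prove the theorem with this single change, and give an independent counterexample to the printed version.

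*Notations:* We write $\|\cdot\|$ for Euclidean and operator norms, $\langle A,A'\rangle=\operatorname{tr}A^\mathsf{T}A'$, and $\|A\|_F=\langle A,A\rangle^{1/2}$. The all-ones vector of $\mathbb R^m$ is $1_m$, and $\mathcal D(u)$ is the diagonal matrix with diagonal $u$.

Let $X$ and $\alpha\ge0$ be possibly random, and depend on $n$ and on an index taking polynomially many values. We write $X\prec\alpha$, or $X=\tilde O(\alpha)$, if there is a constant $q$ such that, almost surely for all large $n$, $\|X\|\le(\log n)^q\alpha$ for every value of the index. Such bounds can be added, multiplied and chained. An $n\times n$ matrix whose entries are $\tilde O(\alpha)$ is $\tilde O(n\alpha)$.

## II. Model and Theoretical Results

The vectors $x_1,\ldots,x_n$ are independent and split into a fixed number $k$ of classes $\mathcal C_1,\ldots,\mathcal C_k$ of sizes $n_1,\ldots,n_k$. For $x_i\in\mathcal C_a$, we have $x_i=\mu_a+w_i$ with $w_i\sim\mathcal N(0,C_a)$. Set
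$$\mu^\circ\triangleq\sum_a\frac{n_a}n\mu_a,\qquad \mu_a^\circ\triangleq\mu_a-\mu^\circ,\qquad C^\circ\triangleq\sum_a\frac{n_a}nC_a,\qquad C_a^\circ\triangleq C_a-C^\circ .$$

*Assumption 1 (Growth rate):* As $n\to\infty$, for each $a$,

1. $p/n\to c_0>0$ and $n_a/n\to c_a>0$;
2. $\|\mu_a^\circ\|=O(1)$, $\|C_a\|=O(1)$ and $\operatorname{tr}C_a^\circ=O(\sqrt n)$;
3. $\tau_p\triangleq\frac2p\operatorname{tr}C^\circ\to\tau>0$.

*Assumption 2 (Kernel function):* The function $f:\mathbb R_+\to\mathbb R_+$ is $C^3$ in a neighborhood of $\tau$, and $f(\tau)>0$.

With $K$ and $L$ as above and $D=\mathcal D(K1_n)$, the vector $D^{\frac12}1_n$ is an eigenvector of $L$ with eigenvalue $n$. Replacing this eigenvalue by zero gives the object of study,
$$L'\triangleq nD^{-\frac12}KD^{-\frac12}-n\frac{D^{\frac12}1_n1_n^\mathsf{T}D^{\frac12}}{1_n^\mathsf{T}D1_n}.$$

We keep the notations of [2]. Let $j_a\in\mathbb R^n$ be the indicator vector of $\mathcal C_a$, let $c\triangleq[c_1,\ldots,c_k]^\mathsf{T}$, and let
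$$\begin{gathered}
M\triangleq[\mu_1^\circ,\ldots,\mu_k^\circ],\qquad t\triangleq\Big\{\tfrac1{\sqrt p}\operatorname{tr}C_a^\circ\Big\}_{a=1}^k,\qquad T\triangleq\Big\{\tfrac1p\operatorname{tr}C_a^\circ C_b^\circ\Big\}_{a,b=1}^k,\\
J\triangleq[j_1,\ldots,j_k],\qquad P\triangleq I_n-\tfrac1n1_n1_n^\mathsf{T},\qquad W\triangleq[w_1,\ldots,w_n],\\
\Phi\triangleq\tfrac1{\sqrt p}W^\mathsf{T}M,\qquad \psi\triangleq\tfrac1p\big\{\|w_i\|^2-\mathrm E\|w_i\|^2\big\}_{i=1}^n .
\end{gathered}$$

*Theorem 1 (Random matrix equivalent, corrected):* Under Assumptions 1 and 2, $\|L'-\hat L'\|\to0$ almost surely, where
$$\hat L'\triangleq-\frac{2f'(\tau)}{f(\tau)}\left[\frac{PW^\mathsf{T}WP}p+UBU^\mathsf{T}\right]+\frac{2f'(\tau)}{f(\tau)}F(\tau)I_n,$$
with $F(\tau)\triangleq\frac{f(0)-f(\tau)+\tau f'(\tau)}{2f'(\tau)}$, $U\triangleq\big[\frac1{\sqrt p}J,\Phi,\psi\big]$, and
$$B\triangleq\begin{bmatrix}B_{11}&I_k-1_kc^\mathsf{T}&\theta t\\ I_k-c1_k^\mathsf{T}&0_{k\times k}&0_{k\times1}\\ \theta t^\mathsf{T}&0_{1\times k}&\theta\end{bmatrix},\qquad \theta\triangleq\frac{f'(\tau)}{2f(\tau)}-\frac{f''(\tau)}{2f'(\tau)},$$
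$$B_{11}\triangleq M^\mathsf{T}M+\theta tt^\mathsf{T}-\frac{f''(\tau)}{f'(\tau)}T+\frac pnF(\tau)1_k1_k^\mathsf{T}.$$
When $f'(\tau)=0$, the matrix $\hat L'$ is defined by continuity, that is, by (1) below.

To multiply out the blocks, introduce the functions
$$\alpha_1\triangleq-\frac{2f'}f,\qquad \alpha_2\triangleq\frac{f''}f-\frac{f'^2}{f^2},\qquad \alpha_3\triangleq\frac{2f''}f,\qquad \alpha_4(x)\triangleq\frac{f(0)-f(x)+xf'(x)}{f(x)}.$$
Since $\alpha_1(\tau)\theta=\alpha_2(\tau)$ and $J1_k=1_n$, we have exactly
$$\hat L'=\alpha_1(\tau)\,\Omega+\alpha_2(\tau)\,vv^\mathsf{T}+\alpha_3(\tau)\,\tfrac1pJTJ^\mathsf{T}+\alpha_4(\tau)\,P,\tag{1}$$
where $v\triangleq\frac1{\sqrt p}Jt+\psi$ and, with $\Phi_c\triangleq\Phi(I_k-c1_k^\mathsf{T})$,
$$\Omega\triangleq\tfrac1pPW^\mathsf{T}WP+\tfrac1pJM^\mathsf{T}MJ^\mathsf{T}+\tfrac1{\sqrt p}\big(J\Phi_c^\mathsf{T}+\Phi_cJ^\mathsf{T}\big).$$

The proof is shorter if means and noise are not separated until the end. For $x_i\in\mathcal C_a$, define
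$$y_i\triangleq\frac{x_i-\mu^\circ}{\sqrt p},\qquad \Sigma_i\triangleq\frac{C_a}p,\qquad r_i\triangleq\|y_i\|^2-\frac{\tau_p}2,$$
and let $Y\triangleq[y_1,\ldots,y_n]$, $r\triangleq\{r_i\}_{i=1}^n$ and $V\triangleq\{\langle\Sigma_i,\Sigma_j\rangle\}_{i,j=1}^n$. Theorem 1 will follow from the next statement by a term-by-term comparison with (1).

*Theorem 2 (Compact form):* Under Assumptions 1 and 2,
$$L'=P\Big[\alpha_1(\tau_p)\,Y^\mathsf{T}Y+\alpha_2(\tau_p)\,rr^\mathsf{T}+\alpha_3(\tau_p)\,V+\alpha_4(\tau_p)\,I_n\Big]P+\tilde O(n^{-\frac14}).$$

The matrix printed in [2], [3], which we denote by $\hat L'_*$, has $\frac{5f'(\tau)}{8f(\tau)}-\frac{f''(\tau)}{2f'(\tau)}$ in place of $\theta$. Thus
$$\hat L'_*=\hat L'-\frac{f'(\tau)^2}{4f(\tau)^2}\,vv^\mathsf{T}.\tag{2}$$
The two matrices agree when $f'(\tau)=0$. In every other case the correction is necessary.

*Proposition 1 (The printed coefficient):* Under Assumptions 1 and 2, almost surely,
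$$\liminf_{n\to\infty}\|L'-\hat L'_*\|\ge\frac{\tau^2f'(\tau)^2}{8c_0f(\tau)^2}.$$

## III. Special cases

As $\alpha_2=(\log f)''$, the term $vv^\mathsf{T}$ is absent from (1) for the Gaussian kernel $f(x)=e^{-x/2}$. In $\hat L'_*$ it has coefficient $-\frac1{16}$. This yields a counterexample to the printed statement that does not rely on our theorems.

For this kernel, $K$ is nonnegative definite, and hence so are $L$ and $L'$. Take $n=p>64$ even and two classes of equal size, with zero means and
$$C_1=\big(1+\tfrac8{\sqrt p}\big)I_p,\qquad C_2=\big(1-\tfrac8{\sqrt p}\big)I_p .$$
Then $\tau=2$, $M=0$, $t=[8,-8]^\mathsf{T}$, $T\to0$, $\alpha_1(\tau)=1$ and $\alpha_4(\tau)=e-2$.

The unit vector $u=(j_1-j_2)/\sqrt n$ satisfies $Pu=u$ and $Wu\sim\mathcal N(0,I_p)$. Moreover $u^\mathsf{T}v=8+u^\mathsf{T}\psi$, where $u^\mathsf{T}\psi$ is centered with variance $O(1/n)$. By (1) and (2), in probability,
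$$u^\mathsf{T}\hat L'_*u\longrightarrow1-\frac{64}{16}+(e-2)=e-5<0 .$$
Since $u^\mathsf{T}L'u\ge0$, the norm $\|L'-\hat L'_*\|$ cannot tend to zero.

## IV. Proofs

### A. Two lemmas

Let $\xi_i\triangleq y_iy_i^\mathsf{T}-\Sigma_i$, and note that $\|\Sigma_i\|=O(n^{-1})$ and $\|\Sigma_i\|_F=O(n^{-\frac12})$. The first lemma is the classical Gaussian case of the Hanson–Wright inequality (see [9]). We include its proof.

*Lemma 1 (Quadratic forms):* For any polynomially large family of pairs $(i,A)$, with $A\in\mathbb R^{p\times p}$ independent of $y_i$,
$$\langle\xi_i,A\rangle=y_i^\mathsf{T}Ay_i-\operatorname{tr}\Sigma_iA\prec n^{-1}\|A\|_F .$$

*Proof:* By conditioning, symmetrizing and scaling, take $A$ deterministic and symmetric with $\|A\|_F=1$. Let $x_i\in\mathcal C_a$. Diagonalizing $C_a^{1/2}AC_a^{1/2}$ gives, for independent standard Gaussian variables $g_m$,
$$p\langle\xi_i,A\rangle=\mu_a^{\circ\mathsf{T}}A\mu_a^\circ+\sum_m\beta_mg_m+\sum_m\lambda_m(g_m^2-1).\tag{3}$$
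The first term is $O(1)$. The norms $\|\beta\|\le2\|C_a\|^{1/2}\|\mu_a^\circ\|$ and $\|\lambda\|\le\|C_a\|$ are at most some constant $\kappa$. For $|s|\le\frac14$, both $\mathrm Ee^{sg_m}=e^{s^2/2}$ and $\mathrm Ee^{s(g_m^2-1)}=e^{-s}(1-2s)^{-1/2}$ are at most $e^{2s^2}$. Each of the two sums $Z$ in (3) therefore satisfies
$$\mathrm Ee^{|Z|/(4\kappa)}\le2e^{1/8}.\tag{4}$$
So $\mathrm P(|Z|>\log^2n)$ decays faster than any power of $n$. A union bound and the Borel–Cantelli lemma conclude. ∎

Take $A=I_p$ and use $\operatorname{tr}C_a^\circ=O(\sqrt n)$. Then take $A=uu^\mathsf{T}$, with $u$ independent of $y_i$. This gives
$$r_i\prec n^{-\frac12},\qquad y_i^\mathsf{T}u\prec n^{-\frac12}\|u\|.\tag{5}$$
In particular, $\|y_i\|\prec1$ and $\|\xi_i\|_F\prec1$.

The second lemma gains a factor $n^{1/4}$ over the entrywise bound on a Gram matrix, which is all we shall need.

*Lemma 2 (Gram matrices):* Let $z_1,\ldots,z_n$ be independent random vectors, of dimension polynomial in $n$, with $\|z_i\|\prec1$. Let $\sigma\le n^{-\frac12}$ be deterministic. Assume that $z_i^\mathsf{T}u\prec\sigma\|u\|$ for any polynomially large family of pairs $(i,u)$ with $u$ independent of $z_i$. Then the matrix $Q$ with $Q_{ij}=z_i^\mathsf{T}z_j$ for $i\ne j$ and $Q_{ii}=0$ satisfies
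$$Q_{ij}\prec\sigma,\qquad \|Q\|\prec n^{\frac34}\sigma .$$

*Proof:* Taking $u=z_j$ gives $Q_{ij}\prec\sigma$, and so $(Q^2)_{ii}\prec n\sigma^2$. For $i\neq j$, the matrix $A=\sum_{l\ne i,j}z_lz_l^\mathsf{T}$ is independent of $(z_i,z_j)$, and
$$\|A\|_F^2=\sum_{l,m\ne i,j}(z_l^\mathsf{T}z_m)^2\prec n+n^2\sigma^2\le2n .$$
Apply the hypothesis to $z_i$ and the vector $Az_j$, then to $z_j$ and each row of $A$:
$$(Q^2)_{ij}=z_i^\mathsf{T}Az_j\prec\sigma\|Az_j\|\prec\sigma^2\|A\|_F\prec\sqrt n\,\sigma^2 .$$
Hence $\|Q\|^2=\|Q^2\|\le\max_i\sum_j|(Q^2)_{ij}|\prec n^{\frac32}\sigma^2$. ∎

Let $G$ and $H$ have zero diagonals and off-diagonal entries $G_{ij}=y_i^\mathsf{T}y_j$ and $H_{ij}=\langle\xi_i,\xi_j\rangle$. By (5), Lemma 2 applies to the $y_i$ with $\sigma=n^{-1/2}$. By Lemma 1, it applies to the $\xi_i$, viewed as vectors of $\mathbb R^{p^2}$, with $\sigma=n^{-1}$. Thus
$$G_{ij}\prec n^{-\frac12},\qquad \|G\|\prec n^{\frac14},\qquad \|H\|\prec n^{-\frac14}.\tag{6}$$
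Finally, Lemma 1 gives $\langle\xi_i,\Sigma_j\rangle\prec n^{-3/2}$, so that for $i\ne j$,
$$G_{ij}^2=\langle\xi_i+\Sigma_i,\xi_j+\Sigma_j\rangle=H_{ij}+V_{ij}+\tilde O(n^{-\frac32}).\tag{7}$$

### B. Proof of Theorem 2

*Step 1: The kernel matrix.* Write $f_\ell=f^{(\ell)}(\tau_p)$ and $h_i=f_1r_i+\frac12f_2r_i^2$. For $i\ne j$,
$$\tfrac1p\|x_i-x_j\|^2-\tau_p=r_i+r_j-2G_{ij}\prec n^{-\frac12}.\tag{8}$$
Almost surely for large $n$, all these squared distances therefore lie in a fixed interval around $\tau$ on which $f'''$ is bounded. Taylor's formula and (7) give
$$\begin{aligned}K_{ij}={}&f_0+h_i+h_j-2f_1G_{ij}+f_2r_ir_j+2f_2V_{ij}\\&+2f_2\big[H_{ij}-(r_i+r_j)G_{ij}\big]+\tilde O(n^{-\frac32}).\end{aligned}$$
The brackets form the matrix $H-\mathcal D(r)G-G\mathcal D(r)$, which is $\tilde O(n^{-1/4})$ by (5) and (6). The remainders form a matrix that is $\tilde O(n^{-1/2})$. For $i=j$, the right-hand side equals $f_0+\tilde O(n^{-1/2})$, whereas $K_{ii}=f(0)$. Therefore
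$$K=f_01_n1_n^\mathsf{T}+h1_n^\mathsf{T}+1_nh^\mathsf{T}+R,\tag{9}$$
where
$$R=-2f_1G+f_2rr^\mathsf{T}+2f_2V+(f(0)-f_0)I_n+\tilde O(n^{-\frac14}).\tag{10}$$
Since $\|r\|\prec1$ and $V_{ij}=O(n^{-1})$, we have $\|R\|\prec n^{1/4}$.

*Step 2: The normalization.* Let $d=K1_n$. By (8), $d_i/n=f_0+\tilde O(n^{-1/2})$. In particular, $L'$ is almost surely well defined for large $n$. As $D^{\frac12}1_n=D^{-\frac12}d$,
$$L'=(D/n)^{-\frac12}\,S\,(D/n)^{-\frac12},\qquad S\triangleq K-\frac{dd^\mathsf{T}}{1_n^\mathsf{T}d}.\tag{11}$$
The modularity matrix $S$ is symmetric and $S1_n=0$, so $S=PSP$. Multiplying by $P$ on both sides annihilates the first three terms of (9). We obtain the exact identity
$$S=PRP-\frac{(Pd/n)(Pd/n)^\mathsf{T}}{1_n^\mathsf{T}d/n^2}.$$
The denominator is $f_0+\tilde O(n^{-1/2})$. By (9) and $\|h-f_1r\|\prec n^{-1/2}$,
$$\tfrac1nPd=Ph+\tfrac1nPR1_n=f_1Pr+\tilde O(n^{-\frac14}).$$
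Consequently,
$$S=P\Big[R-\frac{f_1^2}{f_0}rr^\mathsf{T}\Big]P+\tilde O(n^{-\frac14}).\tag{12}$$
Now $\|S\|\prec n^{1/4}$ and $(D/n)^{-1/2}=f_0^{-1/2}I_n+\tilde O(n^{-1/2})$, so (11) gives $L'=S/f_0+\tilde O(n^{-1/4})$. Substituting (12), (10) and $G=Y^\mathsf{T}Y-\frac{\tau_p}2I_n+\tilde O(n^{-1/2})$ proves the theorem. ∎

### C. Proof of Theorem 1

It remains to return to the notations of [2]. Assumption 1 gives no rate for $\tau_p\to\tau$ or $n_a/n\to c_a$, so we first record two standard bounds that are free of logarithms.

First, $\|W\|=O(\sqrt n)$ almost surely. Indeed, for unit vectors $u,u'$, the variable $u^\mathsf{T}Wu'$ is centered Gaussian with variance at most $\max_a\|C_a\|$. The norm $\|W\|$ is at most twice the maximum of these variables over $\frac14$-nets of the two spheres, which can be chosen with at most $9^{n+p}$ pairs [10, Ch. 4]. A union bound and the Borel–Cantelli lemma give the claim.

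Second, the variables $\sqrt n\,v_i$ are independent, with bounded moments of every order. This follows from (4), because $t$ is bounded and $\sqrt p\,\psi_i$ is the last sum in (3) for $A=I_p/\sqrt p$. An average of $n$ independent centered variables with bounded fourth moments has fourth moment $O(n^{-2})$, and so tends to zero almost surely. Apply this to $\sqrt n\,v_i$ and to $nv_i^2$, after centering. Since $\sum_an_at_a=0$, we get, almost surely,
$$\frac{1_n^\mathsf{T}v}{\sqrt n}\to0,\qquad \|v\|^2=\sum_a\frac{n_a}p\Big(t_a^2+\frac2p\operatorname{tr}C_a^2\Big)+o(1)=O(1).\tag{13}$$

The four matrices in (1) are thus almost surely bounded in norm, and $\alpha_\ell(\tau_p)\to\alpha_\ell(\tau)$ for each $\ell$. It suffices to match them, up to $o(1)$, with the four matrices of Theorem 2. The last one is $P$ in both cases. For the others, we argue as follows.

1. We have $\sqrt p\,Y=W+MJ^\mathsf{T}$ and $MJ^\mathsf{T}1_n=0$, so $\sqrt p\,YP=WP+MJ^\mathsf{T}$. Hence $PY^\mathsf{T}YP$ is $\Omega$ with $P\Phi$ in place of $\Phi_c$. Now $\Phi_c=\Phi+o(1)$, because $Mc=\sum_a(c_a-\frac{n_a}n)\mu_a^\circ\to0$. Also $P\Phi=\Phi+\tilde O(n^{-1/2})$, because $\Phi^\mathsf{T}1_n/\sqrt n\sim\mathcal N(0,\frac1pM^\mathsf{T}C^\circ M)$. As $\|J\|\le\sqrt n$, it follows that $PY^\mathsf{T}YP=\Omega+o(1)$.

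2. For $x_i\in\mathcal C_a$, we have $r_i-v_i=\frac1p(2w_i^\mathsf{T}\mu_a^\circ+\|\mu_a^\circ\|^2)\prec n^{-1}$. With (13), this gives $Pr=v+o(1)$, and so $Prr^\mathsf{T}P=vv^\mathsf{T}+o(1)$.

3. Since $\frac1n\sum_i\Sigma_i=C^\circ/p$, the matrix $PVP$ is the Gram matrix of the $\Sigma_i-C^\circ/p$. That is, $PVP=\frac1pJTJ^\mathsf{T}$. ∎

### D. Proof of Proposition 1

By Theorem 1 and (2), almost surely,
$$\|L'-\hat L'_*\|=\frac{f'(\tau)^2}{4f(\tau)^2}\|v\|^2+o(1).$$
Since $\frac2p\operatorname{tr}C_a^2\ge2\big(\frac1p\operatorname{tr}C_a\big)^2\to\frac{\tau^2}2$, (13) gives $\liminf\|v\|^2\ge\tau^2/(2c_0)$. ∎

## V. Concluding remarks

The proof of Theorem 2 uses Gaussianity only through Lemma 1. That theorem therefore holds, under Assumptions 1 and 2, for any independent data satisfying the conclusion of the lemma. The rate $n^{-1/4}$ is the one delivered by Lemma 2, and we do not claim that it is optimal.

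The argument also explains the corrected coefficient. The Taylor expansion contributes $f''/f$ to the term $rr^\mathsf{T}$, and the removal of the trivial eigenvector contributes $-(f'/f)^2$, for a total of $(\log f)''$. The formulas of [2] for isolated eigenvalues and eigenvectors involve the printed coefficient and should be revisited accordingly. They are not rederived here.
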